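# Underapproximation of Stochastic Reach-Avoid Level-Sets via a One-Step Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Gleason, Vinod, and Oishi on discrete-time systems with Borel dynamics, Borel safe and target sets, a compact input set, and an additive i.i.d. disturbance with a density. If a set of disturbances has probability $p$, then its $t$-time robust reach-avoid set lies in the stochastic reach-avoid level-set of level $p^t$. The existing proof constructs a measurable robust policy through a minmax problem, semicontinuity, and measurable selection. We instead compare the optimal policy with a constant input at a single time step. As in the original theorem, the level-sets are defined through an optimal Markov policy. We also treat level-sets defined by a supremum that need not be attained. This supplement is elementary for dynamics continuous in the input, and uses the Jankov–von Neumann theorem otherwise.

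## I. Introduction

Stochastic reach-avoid analysis asks from which states a controller can reach a target at a prescribed time, without first leaving a safe set, with at least a given probability. These states form a level-set of a value function, which dynamic programming characterizes [3] but which is expensive to compute. The robust version of the question requires success for all disturbances in a set $\mathcal E$, and can be answered by operations on sets [4].

Gleason, Vinod, and Oishi connected the two questions. Their main theorem [1, Thm. 4] states that if $\mathcal E$ has probability $\beta^{1/t}$, then the $t$-time robust reach-avoid set is contained in the stochastic $\beta$-level-set. The obstacle is measurability: robust policies are arbitrary maps, so their probability of success need not be defined. The proof in [1] has four stages:

1. Recast the robust problem as a minmax dynamic program.
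2. Show that its value functions are lower semicontinuous.
3. Extract a measurable robust policy with a selection theorem.
4. Condition on the event that all disturbances fall in $\mathcal E$.

The only other proof known to us, for target tubes [2, Thms. 1 and 2], follows the same route. It adds the assumption that the dynamics are continuous, without which the second stage can fail (Section V-B).

We use none of these stages. To bound a value function at one state, it is enough to take one input from the robust policy. A constant feedback law is always measurable, so the obstacle does not arise.

The ingredients are familiar. Passing to the tail of a robust policy is the easy half of the recursion of Bertsekas and Rhodes [4]. Comparison with a value function by backward induction is standard; it is applied to open-loop control in [5, Thm. 2] and to barrier certificates in [6], [7]. Multiplying one-step probabilities under a given feedback law is also standard; see [8, Prop. 1]. What we add is the observation that such a comparison applies directly to the robust sets, with no regularity of these sets or of their policies.

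Under the assumptions of Section II-A, our contributions are: a) a proof of [1, Thm. 4] from the definitions alone, consisting of Lemma 1 and Theorem 1, and b) a supplement, Theorem 2, which removes the premise of [1] that an optimal Markov policy exists. Part a) does not depend on part b).

Section II fixes the setting. Section III proves the one-step inequality, and Section IV derives the underapproximation from it. Section V gives two examples, and Section VI concludes.

## II. Problem Statement

We write $\mathbb Z_{[a,b]}$ for the integers from $a$ to $b$ and $\mathbf 1_{\mathcal S}$ for the indicator of a set $\mathcal S$. We take $0^0=1$.

### A. System formulation

Over a finite horizon $N$, consider

$$x_{k+1}=f(x_k,u_k)+w_k. \tag{1}$$

The state evolves in a Borel set $\mathcal X\subseteq\mathbb R^n$, the input lies in a nonempty compact set $\mathcal U\subseteq\mathbb R^m$, and $f$ is Borel-measurable. The disturbances $w_k\in\mathcal W\subseteq\mathbb R^n$ are i.i.d., with law $\mathbb P_w$ and density $\psi_w$. The safe set $\mathcal K\subseteq\mathcal X$ and the target set $\mathcal T\subseteq\mathcal X$ are Borel.

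In [1, Thm. 4], $\psi_w$ is also continuous and $\mathcal K,\mathcal T$ are closed. We need neither assumption.

### B. Robust reach-avoid sets

Fix a measurable set $\mathcal E\subseteq\mathcal W$, and let

$$p=\mathbb P_w(\mathcal E).$$

A state $x_0$ belongs to the *$t$-time robust reach-avoid set* $\mathcal D_t=\mathcal D_t(\mathcal T,\mathcal K,\mathcal E)$ if there are maps $\nu_0,\dots,\nu_{t-1}:\mathcal X\to\mathcal U$ such that, under $u_k=\nu_k(x_k)$,

$$x_0,\dots,x_{t-1}\in\mathcal K\ \text{ and }\ x_t\in\mathcal T\qquad\text{for all }w_0,\dots,w_{t-1}\in\mathcal E. \tag{2}$$

We call $[\nu_0,\dots,\nu_{t-1}]$ a *witness* for $x_0$. Witnesses need not be measurable. Note that $\mathcal D_0=\mathcal T$.

### C. Stochastic reach-avoid level-sets

A *Markov policy* is a sequence $\pi=[\mu_0,\dots,\mu_{N-1}]$ of universally measurable maps $\mathcal X\to\mathcal U$. Let $\mathcal M$ be the set of these policies. For a universally measurable $V:\mathcal X\to[0,1]$, write

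$$QV(x,u)=\int_{\mathcal W}V\big(f(x,u)+w\big)\,\mathbb P_w(dw).$$

The probability $V_k^\pi(x)$ that $\pi$ meets the reach-avoid objective from state $x$ at time $k$ is the iterated integral

$$V_N^\pi=\mathbf 1_{\mathcal T},\qquad V_k^\pi(x)=\mathbf 1_{\mathcal K}(x)\,QV_{k+1}^\pi\big(x,\mu_k(x)\big). \tag{3}$$

It depends only on $\mu_k,\dots,\mu_{N-1}$.

The formulation in [1, Sec. II-C] takes as given an optimal policy $\pi^*\in\mathcal M$ of dynamic programming, and sets $V_k^*=V_k^{\pi^*}$. Optimality means

$$V_k^*(x)\ge V_k^\pi(x)\qquad\text{for all }\pi\in\mathcal M,\ k\in\mathbb Z_{[0,N]},\ x\in\mathcal X. \tag{4}$$

For $t\in\mathbb Z_{[0,N]}$, the *stochastic reach-avoid $\beta$-level-set* is

$$\mathcal L_t(\beta)=\{x\in\mathcal X:V_{N-t}^*(x)\ge\beta\}. \tag{5}$$

### D. Problem statements

**Problem 1.** Prove that $\mathcal D_t\subseteq\mathcal L_t(\beta)$ when $p=\beta^{1/t}$, without constructing a measurable witness.

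**Problem 2.** Prove the same inclusion when no optimal policy is assumed to exist, and $V_k^*$ in (5) is defined as $\sup_{\pi\in\mathcal M}V_k^\pi$.

## III. One-Step Inequality for Robust Reach-Avoid Sets

The following lemma is the only fact we need about the sets $\mathcal D_t$.

**Lemma 1.** *Let $t\ge1$, $p>0$, and $c\ge0$. Let $V:\mathcal X\to[0,1]$ be universally measurable, with $V\ge c$ on $\mathcal D_{t-1}$. Then every $x\in\mathcal D_t$ lies in $\mathcal K$ and admits an input $u\in\mathcal U$ with $QV(x,u)\ge pc$.*

*Proof.* Let $[\nu_0,\dots,\nu_{t-1}]$ be a witness for $x$, and put $u=\nu_0(x)$. Since $\mathcal E$ is nonempty, (2) gives $x\in\mathcal K$. For each $w\in\mathcal E$, fixing $w_0=w$ in (2) shows that $f(x,u)+w\in\mathcal D_{t-1}$, with witness $[\nu_1,\dots,\nu_{t-1}]$. Hence

$$V\big(f(x,u)+w\big)\ge c\,\mathbf 1_{\mathcal E}(w)\qquad\text{for all }w\in\mathcal W.$$

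Integrating over $w$ gives the claim. ∎

Only $V$ and $\mathbf 1_{\mathcal E}$ are integrated, so it does not matter whether $\mathcal D_{t-1}$ or the witness is measurable.

## IV. Underapproximation of the Stochastic Reach-Avoid Level-Set

We first solve Problem 1. The case $p=\beta^{1/t}$ of the next theorem gives [1, Thm. 4].

**Theorem 1.** *In the setting of Sections II-A to II-C, let $t\in\mathbb Z_{[0,N]}$ and $\beta\in[0,1]$. If $p^t\ge\beta$, then $\mathcal D_t\subseteq\mathcal L_t(\beta)$.*

*Proof.* We show by induction on $t$ that $V_{N-t}^*\ge p^t$ on $\mathcal D_t$. For $t=0$, this holds because $\mathcal D_0=\mathcal T$ and $V_N^*=\mathbf 1_{\mathcal T}$.

Let $t\ge1$ and $x\in\mathcal D_t$. We may assume $p>0$, since the bound is trivial otherwise. By the induction hypothesis, Lemma 1 applies with $V=V_{N-t+1}^*$ and $c=p^{t-1}$. Let $u$ be the input it provides, and let $\pi\in\mathcal M$ be $\pi^*$ with its law at time $N-t$ replaced by the constant $u$. Since $x\in\mathcal K$, (4) and (3) give

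$$V_{N-t}^*(x)\ \ge\ V_{N-t}^\pi(x)\ =\ QV_{N-t+1}^*(x,u)\ \ge\ p^t. \tag{6}$$

This completes the induction. ∎

**Remark 1.** The value functions are often defined instead by the Bellman recursion $V_N^*=\mathbf 1_{\mathcal T}$, $V_k^*(x)=\mathbf 1_{\mathcal K}(x)\sup_{u}QV_{k+1}^*(x,u)$, as in [3], [5]. Then $V_{N-t}^*(x)\ge QV_{N-t+1}^*(x,u)$ holds on $\mathcal K$ by definition. The same proof applies with the term $V^\pi_{N-t}(x)$ omitted from (6), whether or not the supremum is attained.

### A. Level-sets without an optimal policy

We now solve Problem 2 by constructing policies from Lemma 1, with no appeal to the dynamic programming theorem. Part a) below uses the standard device of a countable dense set of inputs. It covers continuous dynamics without any selection theorem. Only part b) uses the following classical result.

**Jankov–von Neumann theorem** [9, Prop. 7.49]. *For every Borel set $\mathcal B\subseteq\mathcal X\times\mathcal U$, there is a universally measurable $\mu:\mathcal X\to\mathcal U$ such that $(x,\mu(x))\in\mathcal B$ for every $x$ in the projection of $\mathcal B$ onto $\mathcal X$.*

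Here the selector has been extended by a constant outside the projection, which is an analytic, hence universally measurable, set.

**Theorem 2.** *Under the assumptions of Section II-A, let $p>0$. Suppose that either*

*a) $0<q<p$, and $f(x,\cdot)$ is continuous for every $x\in\mathcal X$; or*

*b) $q=p$.*

*Then there is $\pi\in\mathcal M$ such that $V_{N-t}^\pi\ge q^t$ on $\mathcal D_t$ for every $t\in\mathbb Z_{[0,N]}$.*

*Proof.* We choose the laws backward in time. The case $t=0$ requires no choice. Let $t\ge1$, and suppose that the laws after time $N-t$ have been chosen so that $V=V_{N-t+1}^\pi$ is universally measurable and $V\ge q^{t-1}$ on $\mathcal D_{t-1}$.

We have $QV=g\circ f$, where

$$g(y)=\int_{\mathcal X}V(z)\,\psi_w(z-y)\,dz.$$

The function $g$ is continuous, because $0\le V\le1$ and translation is continuous in $L^1(\mathbb R^n)$. In particular, $QV$ is Borel. By Lemma 1, $\mathcal D_t\subseteq\mathcal K$, and each $x\in\mathcal D_t$ admits an input $u$ with $QV(x,u)\ge pq^{t-1}$.

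In case a), fix a sequence $a_1,a_2,\dots$ dense in $\mathcal U$. Let $\mu_{N-t}(x)$ be the first $a_j$ with $QV(x,a_j)>q^t$, or $a_1$ if there is none. This law is Borel, since each set $\{x:QV(x,a_j)>q^t\}$ is Borel. For $x\in\mathcal D_t$ such an $a_j$ exists, because $pq^{t-1}>q^t$ and $QV(x,\cdot)$ is continuous.

In case b), obtain $\mu_{N-t}$ from the Jankov–von Neumann theorem with $\mathcal B=\{(x,u):QV(x,u)\ge p^t\}$. The projection of this set contains $\mathcal D_t$.

In both cases, $V_{N-t}^\pi(x)=\mathbf 1_{\mathcal K}(x)\,QV(x,\mu_{N-t}(x))$ is universally measurable and is at least $q^t$ on $\mathcal D_t$. ∎

Letting $q\uparrow p$ in case a), or applying case b) directly, we obtain

$$\sup_{\pi\in\mathcal M}V_{N-t}^\pi(x)\ge p^t\qquad\text{for all }x\in\mathcal D_t.$$

This bound is immediate when $p=0$, so Problem 2 is solved.

## V. Examples

### A. Tightness of the probability level

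Let $\mathcal X=\mathcal W=\mathbb R^n$ and $f\equiv0$, with a standard Gaussian disturbance. Let $\mathcal K=\mathcal T=\mathcal E$ be the closed unit ball. Since $x_{k+1}=w_k$ under every policy,

$$\mathcal D_t=\mathcal E,\qquad V_{N-t}^*=p^t\,\mathbf 1_{\mathcal E}.$$

For $\beta>p^t$, the level-set $\mathcal L_t(\beta)$ is empty while $\mathcal D_t$ is not. Hence the level $p^t$ in Theorem 1 cannot be raised in general.

### B. Discontinuous dynamics

Let $N=1$, $\mathcal X=\mathcal K=\mathbb R$, $\mathcal U=[0,1]$, $\mathcal T=\mathcal E=\mathcal W=[-1,1]$, and $\psi_w(w)=\max\{1-|w|,0\}$. Given a Borel set $\mathcal B\subseteq\mathbb R\times[0,1]$, put $f=0$ on $\mathcal B$ and $f=3$ elsewhere. Then $p=1$, the set $\mathcal D_1$ is the projection of $\mathcal B$, and

$$V_0^\pi(x)=\mathbf 1_{\mathcal B}(x,\mu_0(x)).$$

First take $\mathcal B=(0,\infty)\times[0,1]$. Every policy is optimal, and all hypotheses of [1, Thm. 4] hold. The minmax value function of [1] is nonnegative and vanishes exactly on $\mathcal D_1=(0,\infty)$, so it is not lower semicontinuous. The semicontinuity argument therefore does not cover this system, whereas the proof of Theorem 1 does.

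Next take any $\mathcal B$ whose projection is $\mathbb R$. A policy satisfies the conclusion of Theorem 2 b) exactly when $\mu_0$ is a universally measurable selector of $\mathcal B$. Measurable selection is thus inherent in that stronger statement, which is the only place where we use it.

## VI. Conclusion

The underapproximation theorem of [1] follows from two observations: the tail of a witness is a witness, and an optimal policy does at least as well as one that applies a constant input for one step. The proof needs no minmax problem, semicontinuity, measurable selection, or conditioning, and it covers Borel dynamics with Borel safe and target sets. When an optimal policy is not given, the same one-step inequality yields the bound, by an elementary construction for dynamics continuous in the input and by the Jankov–von Neumann theorem for general Borel dynamics.
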